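\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathbb{I}}
\newcommand{\proofr}{\noindent{\bf Proof. }}
\newcommand{\stopp}{\hfill$\blacktriangle$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{utv}{Proposition}

\begin{document}

\title{A lattice of interacting servers; spontaneous symmetry breaking under least-workload routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of identical servers in which every Poisson flow is assigned to two servers and each message joins the one with the smaller workload. For any distribution of positive message lengths with an exponential moment, we construct a periodic network on $\mathbb Z^2$ that uses two scales of this distribution and has a phase transition. At small input rates the stationary distribution is unique. On an interval of larger rates there are at least two stationary distributions, and a symmetry of the network is broken. The network can be chosen so that this interval lies below any prescribed fraction of its capacity. At these rates the same network on a $k\times k$ torus remembers its initial phase for a time at least $e^k$.
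\end{abstract}

\section{Introduction}

Sending each message to the available server with the least workload is meant to even out the load. This paper shows that the same rule can hold a symmetric infinite network forever in one of two asymmetric regimes.

Pechersky and Vvedenskaya \cite{PV} studied a circle of servers in which each flow is shared by two neighbors. They argued that, given a very long delay in one flow, the overload is local at low input rates and covers the whole circle at high rates. They compared the second case with spontaneous magnetization. A similar effect in another geometry is described in \cite{V}. These results concern a rare event in a finite ergodic system. Magnetization in statistical physics means more: without any conditioning, the infinite system has several equilibrium states, each less symmetric than the interaction. We ask whether least-workload routing can produce magnetization in this sense.

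The known results suggest that it cannot. A finite network is ergodic at every input rate below its capacity \cite{FC}. If each message chooses among servers sampled uniformly from a large system, then at every subcritical load the stationary workloads are asymptotically independent and have a single limit law. Bramson, Lu and Prabhakar \cite{BLP} proved this for one class of messages. Shneer and Stolyar \cite{SS} proved it for several classes with different length distributions.

Several regimes do coexist in networks of other kinds. Loss networks can have phase transitions and multiple stable points \cite{K,AFRT}. Bistability \cite{CBL} and unstable equilibria \cite{SY} occur in load balancing models where the service time depends on the server. Rybko, Shlosman and Vladimirov \cite{RSV} constructed a closed mean-field network with priorities that oscillates. Hajek \cite{H} showed that a static balanced load need not be unique on an infinite tree, where the boundary of a region is comparable with its volume.

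The networks considered here have none of these features. No message is lost, each message is served once, and its length does not depend on the server. There are no priorities, and the interaction has finite range in the plane. We show that such a network can nevertheless have two stationary regimes, even when it carries an arbitrarily small fraction of its capacity. We know of no earlier example of this kind. The network is specially designed. Its period cell is large, and it uses both long and short messages.

The proof has two parts. The first is the construction of a cell in which long messages, by displacing short ones, make their own side more attractive to the next long message. The second shows that neighboring cells correct each other's random failures. For this part we use the majority rule and the contour argument of Toom \cite{T}, in the form given by Berman and Simon \cite{BS} and G\'acs \cite{G}.

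Section 2 contains the definitions, the theorems and their proofs. Section 3 gives consequences and examples.

\section{Lattice networks. Main result}

A network consists of servers and independent Poisson flows of messages. Each server has speed 1, an infinite buffer and the FIFO discipline. A flow $f$ has rate $\lambda\nu_f$ and is assigned to two distinct servers. An arriving message joins the one whose workload is smaller, and ties are resolved by a fair coin.

Let $\xi$ be a random variable such that
\begin{equation}\label{xi}
\xi>0,\qquad \E\xi=1,\qquad \varphi(\theta)=\E e^{\theta\xi}<\infty\ \mbox{ for some }\theta>0 .
\end{equation}
All message lengths are independent. They are distributed as $\xi$ in the {\it long} flows and as $\delta\xi$ in the {\it short} flows, where $\delta\in(0,1)$ is a parameter of the network. The {\it load} $\rho_f$ of a flow is the mean work that it brings per unit time when $\lambda=1$. The {\it capacity} is
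\[
\widehat\lambda=\inf_S\ \frac{|S|}{\sum_{f\subset S}\rho_f},
\]
where $S$ runs over finite sets of servers and $f\subset S$ means that both servers of $f$ are in $S$. A finite network is ergodic if $\lambda<\widehat\lambda$ \cite{FC}.

A network is {\it periodic} if its servers are divided into finite cells indexed by $z\in\mathbb Z^2$, it is invariant under shifts of the cells, and each flow joins servers of one cell or of two neighboring cells. A {\it flip} is an automorphism of order two that maps each cell to itself and commutes with the shifts.

The state of the network is the vector $w(t)=(w_i(t))$ of workloads. The total rate of the flows of a server is bounded. Hence, in a finite time, a given server is reached by time-ordered chains of messages from only finitely many servers. This defines the Markov process $w(t)$ for any initial state with finite coordinates.

\subsection{Collective states}

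Each cell of our network contains two servers $o_z^+$ and $o_z^-$ that are exchanged by the flip. For $0<\gamma<1/4$ define the disjoint events
\[
\Gamma_z^{+}=\big(w_{o_z^+}>\tfrac13,\ w_{o_z^-}<\gamma\big),\qquad
\Gamma_z^{-}=\big(w_{o_z^-}>\tfrac13,\ w_{o_z^+}<\gamma\big).
\]

\begin{theorem}\label{t1}
For any $\xi$ satisfying \eqref{xi} and any $\gamma\in(0,1/4)$ there exist a periodic network with a flip and numbers $0<\lambda_0<\lambda_1<\lambda_2<\gamma\widehat\lambda$ such that
\begin{enumerate}
\item[$\blacktriangleright$] if $\lambda<\lambda_0$ then
\begin{enumerate}
\item[1)] the network has exactly one stationary distribution;
\end{enumerate}
\item[$\blacktriangleright$] if $\lambda_1<\lambda<\lambda_2$ then
\begin{enumerate}
\item[2)] it has two shift-invariant stationary distributions $\mu^+$ and $\mu^-$, exchanged by the flip, under which all workloads have an exponential moment;
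\item[3)] $\mu^+(\Gamma_z^+)=\mu^-(\Gamma_z^-)\geq1-\gamma$ for every $z$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The same cells can be placed on the torus $(\mathbb Z/k\mathbb Z)^2$. For $\lambda<\lambda_2$ this finite network is ergodic, so by symmetry the stationary probability of $\Gamma_z^+$ is at most $1/2$. The next theorem shows that it approaches its stationary distribution extremely slowly.

\begin{theorem}\label{t2}
The network of Theorem \ref{t1} can be chosen with the following additional property. For $\lambda_1<\lambda<\lambda_2$ and every $k\geq3$, the network on the $k\times k$ torus has an initial distribution for which
\[
\Pr\big(w(t)\in\Gamma_z^+\big)\geq1-\gamma\qquad\mbox{for all $z$ and all } 0\le t\le e^k .
\]
\end{theorem}

\subsection{The network}

The network depends on $\alpha$ and $\eps$, which are reciprocals of even integers, and on an integer $N$. We fix $\alpha\le\gamma/4$, then take $\eps$ sufficiently small, and then take $N$ sufficiently large. We put $\delta=N^{-40}$.

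The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\eps\to0$. The letter $c$ denotes positive constants that depend only on $\alpha$ and $\xi$. The letter $K$ denotes constants that may also depend on $\eps$, but not on $N$. Distances between cells are taken in the maximum norm, and $U=\{(0,0),(1,0),(0,1)\}$.

For each sign $s=\pm$, the cell $z$ contains four {\it pools} of servers:
\[
|C_z^s|=N,\qquad |D_z^s|=N/\alpha,\qquad |H_z^s|=N/\eps^3,\qquad O_z^s=\{o_z^s\}.
\]
The long flows of the cell are of two kinds.
\begin{itemize}
\item Each pool $H_z^s$ is split into {\it pairs}. Each pair has a flow with $\nu_f=2\alpha$.
\item For $j=1,\dots,N$, the $j$th servers of $C_z^+$ and $C_z^-$ form a {\it switch}. Each switch has a flow with $\nu_f=\eps^2$.
\end{itemize}
To {\it join} two pools means to put a short flow between every server of the first and every server of the second, all with the same rate. The short flows of the cell $z$ join the following pools.
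\[
\begin{array}{ll}
\mbox{pools}&\mbox{total load}\\ \hline
C_z^s\mbox{ and }D_z^s&\kappa N,\quad \kappa=1-\alpha\eps-\frac32\eps^6\\[2pt]
D_z^s\mbox{ and }H_z^s&\alpha^{-2}(1+\alpha\eps^2)N\\[2pt]
C_z^s\mbox{ and }H_y^{-s},\mbox{ for each }y\in z+U\qquad&\eps N/3\\[2pt]
C_z^s\mbox{ and }O_z^s&4\eps^{-2}
\end{array}
\]
The flip changes $s$ to $-s$.

To estimate the capacity, give the flows of the first line to $D$, those of the next two lines to $H$, and those of the last line to $C$. Split the long flows equally. Every server then gets a load at most $2\alpha$. Hence
\begin{equation}\label{cap}
\widehat\lambda\geq 1/(2\alpha)\geq2/\gamma ,
\end{equation}
both on the lattice and on the tori. The interval $(\lambda_1,\lambda_2)$ will be a neighborhood of~1.

Informally, the network works as follows. Short messages act as a fluid. A server that is offered fluid faster than it can work accumulates it, up to the level at which the offered rate falls to 1. In this way the servers of $D$ are held at a level of order $\eps^2$, and most servers of $C$ stay below them. A server of $C^+$ that has taken a long message rises above $D^+$ and stops taking its fluid. This extra work passes through the saturated pool $D^+$ to $H^+$.

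If the switches send nearly all their messages to $C^+$, the fraction of noticeably loaded servers is about $\alpha+2\eps^5$ in $H^+$ and about $\alpha+\eps^5$ in $H^-$. The constant $\kappa$ places the saturation threshold of the pools $C$ halfway between these values. Since $H^+$ is joined to $C^-$, the pool $C^-$ is saturated and $C^+$ is not. So the next long message again prefers $C^+$. Each pool $C$ is joined to three pools $H$, and the cell follows the majority of the three cells.

\subsection{Random processes of the network}

We define the flows on the whole time axis and start the network empty at time 0. Put
\[
B=N^8,\qquad \tau=N^9,\qquad T=N^{10},\qquad \sigma=N^{-11},\qquad\zeta=\eps^7 .
\]
During $[0,T)$ we apply an external field: all messages of the switches are sent to the pools $C^+$. From time $T$ on, the usual routing rule is used.

For a pool $P$, let $G_P(x)$ be the current fraction of its servers with workload greater than $x$, plus half the fraction with workload equal to $x$. When $\lambda=1$, a server of cell $z$ and sign $s$ with workload $x$ receives short work at the following mean rate, according to its pool:
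\begin{align}
r_C(x)&=\kappa G_{D_z^s}(x)+\frac\eps3\sum_{y\in z+U}G_{H_y^{-s}}(x)+\frac4{\eps^2N}G_{O_z^s}(x),\label{rC}\\
r_D(x)&=\alpha\kappa G_{C_z^s}(x)+(\alpha^{-1}+\eps^2)G_{H_z^s}(x),\label{rD}\\
r_H(x)&=\alpha^{-2}\eps^3(1+\alpha\eps^2)G_{D_z^s}(x)+\frac{\eps^4}3\sum_{y\in z-U}G_{C_y^{-s}}(x),\label{rH}\\
r_O(x)&=4\eps^{-2}G_{C_z^s}(x).\label{rO}
\end{align}
These functions depend on time and do not increase in $x$. Let $A_i(t)$ be the long work accepted by server $i$ up to time $t$, and let $r$ be the function of its pool. Define $M_i$ by
\begin{equation}\label{dyn}
w_i(t)=A_i(t)+\int_0^t\big[r(w_i(u))-\II(w_i(u)>0)\big]\,du+M_i(t).
\end{equation}
For $\lambda=1$ the process $M_i$ is a martingale.

We next introduce auxiliary stationary systems driven by the long flows alone. Their numerical characteristics are always computed for $\lambda=1$.

\medskip
{\bf 1. Pairs.} Put $v_0=1-2\alpha^{-2}\eps^3$. A {\it speed} is a nondecreasing step function $v:[0,\infty)\to[v_0,1]$. Let $Y^v(t)$ be the two-server system that receives the flow of a pair, routes it by least workload, and works off a workload $x>0$ at speed $v(x)$.

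Let $Q_H$ be the workload of the stationary single-server queue fed by the same flow, in which a message of length $x$ requires time $4x/3$. The total workload of the two-server system is dominated by $\frac34Q_H$. We obtain a stationary version of $Y^v$ by starting it empty at the zeros of $Q_H$. Let $Y$ be a randomly chosen coordinate of $Y^v(0)$, and put $g_v(x)=\Pr(Y>x)$.

\begin{lemma}\label{l1}
The function $g_v$ is 1-Lipschitz on $[0,\infty)$, and
\begin{equation}\label{cons}
g_v(0)=\alpha+\E\big[(1-v(Y))\II(Y>0)\big].
\end{equation}
There is $h>0$, depending only on $\alpha$ and $\xi$, such that $(g_v(0)-g_v(x))/x\to h$ as $\eps\to0$ and $x\to0$, uniformly in $v$. In particular, $g_v(x)\le g_v(0)-c\min(x,1)$ for all $x$.
\end{lemma}

\proofr Conservation of work gives $\E[v(Y)\II(Y>0)]=\alpha$, which is \eqref{cons}. The rates of upward and downward crossings of a level $x>0$ are equal. Therefore $Y$ has on $(0,\infty)$ the density
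\[
\frac{\alpha}{v(x)}\Pr\big(\min Y^v(0)\le x<\min Y^v(0)+\xi\big)\le1,
\]
where $\xi$ is independent of $Y^v$.

Let $-u<-1$ be a zero of $Q_H$. On $[-u,0]$ the ordered coordinates of $Y^v$ and $Y^1$ differ by at most $(1-v_0)u$, because adding the same length to the smaller coordinates does not increase this distance. Almost surely, either $\min Y^1(0)>0$, or $\min Y^1$ vanishes on a left neighborhood of 0 that contains no arrivals. In the second case $\min Y^v(0)=0$ for all $v$ once $\eps$ is small. By dominated convergence the density tends, uniformly in $v$, to $h=\alpha\Pr(\min Y^1(0)=0)>0$. The last claim follows because $g_v$ is monotone. \stopp

For $-1<a\le2$ put
\[
\ell(a)=\alpha^2\eps^2(1+a)/h,
\]
and define two speeds by
\begin{align*}
1-v_a'(x)&=\alpha^{-2}\eps^3\,\II(x<\ell(a)),\\
1-v_a''(x)&=\alpha^{-2}\eps^3(1+\alpha\eps^2)\,\II(x\le\ell(a))+\eps^4\,\II(x\le\ell(2))+2\eps^6 .
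\end{align*}
By Lemma \ref{l1},
\begin{equation}\label{g0}
g_v(0)=\alpha+\eps^5(1+a+o(1))\qquad\mbox{for }v=v_a'\mbox{ and }v=v_a''.
\end{equation}
We use only six speeds: the constants $1$ and $v_0$, and $v'_{-0.1}$, $v'_{0.9}$, $v''_{0.1}$, $v''_{1.1}$.

\medskip
{\bf 2. Switches.} The flow of a switch feeds two stationary single-server queues with workloads $Q\le R$. A message of length $x$ requires time $x+\sqrt\eps(1+x)$ in $Q$ and time $\eps^{-3/2}(1+x)$ in $R$.

At time $t$ the switch is {\it active} if $Q(t)>0$ and {\it rested} if $R(t)=0$. Suppose that its last message arrived at time $u$ and had length $x$. The switch is {\it fresh} if $R(u-)=0$ and $\eps\le t-u<x-\eps$. It is {\it heavy} if, in addition, $t-u<x-1/2$. A fresh switch is active throughout $[u,t]$. We have
\begin{gather*}
\Pr(\mbox{active})=\eps^2(1+2\sqrt\eps),\qquad \Pr(\mbox{rested})=1-2\sqrt\eps,\\
\Pr(\mbox{fresh})=\eps^2(1-2\sqrt\eps)\int_\eps^\infty e^{-\eps^2u}\Pr(\xi>u+\eps)\,du=\eps^2(1-o(1)).
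\end{gather*}
In the same way, $\Pr(\mbox{heavy})=\eps^2(\E(\xi-\frac12)^+-o(1))\geq\eps^2(\frac12-o(1))$.

\medskip
{\bf 3. Blocks.} A {\it block} $(z,n)$ is the cell $z$ during the interval $I_n=[nT,(n+1)T)$. The {\it discrepancy} of a flow on an interval $J$ is the absolute difference between the work that it brings and $\rho_f|J|$. For a long flow we add the absolute difference between the number of its messages and $\nu_f|J|$. Let $X_{z,n}$ be the sum, over the flows of cell $z$, of their largest discrepancies on subintervals of $I_n$. Put
\[
Z_{z,n}=\sup_{m\le n}\Big[\sum_{j=m}^n(X_{z,j}-B)\Big]^+ .
\]
There are three kinds of {\it bad} blocks $(z,n)$, $n\geq0$. A block is {\it wild} if $Z_{z,n}>0$. It is {\it noisy} if $|M_i(t)-M_i(nT)|>\sigma$ for some server $i$ of the cell and some $t\in[nT,(n+1)T]$. It is {\it atypical} if it is not wild and one of the following conditions fails at some moment of $I_n$.
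\begin{enumerate}
\item[(T1)] In each pool $H_z^s$, for each of the six speeds and each $x\geq0$, the fraction of the coordinates of the systems $Y^v$ that exceed $x$ is within $\zeta/2$ of $g_v(x)$.
\item[(T2)] Among the switches of the cell, the fraction of active ones is at most $1.01\eps^2$. The fractions of fresh, heavy and rested ones are at least $0.99\eps^2$, $\eps^2/3$ and $1-3\sqrt\eps$, respectively.
\end{enumerate}
A block $(z,n)$ with $n\geq1$ is a {\it fault} if some block $(y,m)$ with $|y-z|\le4$ and $m\in\{n-1,n\}$ is bad.

\subsection{Proof of the theorems}

The lemmas below hold on $\mathbb Z^2$ and on all the tori, with the same constants. We first bound the workloads and show that faults are rare.

\begin{lemma}\label{l2}
1) For a server $i$ of cell $z$ and $t\in I_n$, $n\geq0$,
\[
w_i(t)\le K\widehat Z,\qquad\mbox{where }\widehat Z=B+\sum_{|y-z|\le1}Z_{y,n}.
\]
2) Let $(z,n)$ not be wild. Then the queues $Q_H,Q,R$ of the cell do not exceed $KB$ on $I_{n-1}\cup I_n$. Each of them vanishes somewhere in every subinterval of length $\tau/2$. This remains true if the queue is reset at the beginning of the subinterval to a value at most $K'B$, where $K'$ does not depend on $N$.
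\end{lemma}

\proofr For $u\le t$, the total discrepancy of the flows of a cell $y$ on subintervals of $[u,t]$ is at most
\begin{equation}\label{disc}
Z_{y,n}+2B+N^{-2}(t-u).
\end{equation}
Arrange the pools in three tiers: first $H$, then $C$ and $D$, then $O$. For every server, the flows that it does not share with an earlier tier have total load at most $1-\alpha\eps/2$. We show, tier by tier, that
\[
w_i(u)\le K\big(\widehat Z+N^{-2}(t-u)\big),\qquad 0\le u\le t,
\]
for the servers of cell $z$ and of the pools $H$ joined to it.

Let $u'$ be the supremum of the moments in $[0,u]$ at which $i$ was empty or accepted a message shared with an earlier tier. By the routing rule, $w_i(u'-)$ is either zero or at most the workload of a server of an earlier tier. On $(u',u]$ the server is busy and accepts only messages of its remaining flows. By \eqref{disc} and the bound for the earlier tiers,
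\[
w_i(u)\le K\big(\widehat Z+N^{-2}(t-u')\big)-\tfrac12\alpha\eps(u-u').
\]
For large $N$ this gives the required bound, and 1) follows.

The auxiliary queues have loads at most $2/3$, and their service times are affine functions of the lengths. So the input of each differs from its value at the nominal rate by at most $K$ times \eqref{disc}. If the block is not wild, this gives the bound $KB$. It also shows that a busy period that starts from a value $K'B$ lasts at most $3(K+K')B<\tau/2$. \stopp

\begin{lemma}\label{l3}
For every $p>0$ and all sufficiently large $N$ there is $\eta\in(0,1)$ with the following property. Let each flow $f$ have rate $\lambda_f\nu_f$ with $|\lambda_f-1|<\eta$. Then, for every finite set $\mathcal A$ of blocks,
\[
\Pr(\mbox{all blocks of $\mathcal A$ are faults})\le p^{|\mathcal A|}.
\]
Moreover, the variables $Z_{z,n}$ have a uniformly bounded exponential moment.
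\end{lemma}

\proofr From $\mathcal A$ one can select a fixed proportion of blocks whose neighborhoods in the definition of a fault are disjoint. For each of them there are boundedly many choices of a bad block and of its kind, and at least a third of the chosen blocks are of one kind. It is therefore enough to prove a bound $p_0^{|\mathcal A|}$, with $p_0$ arbitrarily small, for each kind separately. Assume first that all $\lambda_f=1$.

\smallskip
{\it Wild blocks.} By Doob's exponential inequality, the largest discrepancy of one flow in a block exceeds $x$ with probability at most $8\exp(-\min(x^2/T,x)/K)$. A cell has at most $KN^2$ flows, and $N^2\sqrt T/B\to0$. By H\"older's inequality, $\E e^{\theta X_{z,n}/B}\to1$ as $N\to\infty$, for every fixed $\theta$. Take $\theta$ large and put $q=2e^{-\theta}\le1/4$. The variables $X_{z,j}$ are independent, so for large $N$
\[
\Pr\Big(\sum_{j=m}^n(X_{z,j}-B)>xB\Big)\le e^{-\theta x}q^{\,n-m+1}.
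\]
This gives the exponential moment of $Z_{z,n}$.

Suppose that $l$ given blocks of one cell are wild. Take the latest of them, $n$, and a run $[m,n]$ on which the sum above is positive. Then take the latest given block before $m$, and continue. We obtain disjoint runs that cover the given blocks and are determined by the sequence of their lengths. So the probability is at most $\sum_{L\geq l}2^{L-1}q^L\le(2q)^l$. Different cells are independent.

\smallskip
{\it Atypical blocks.} Let $F_{z,n}$ be the event that (T1) or (T2) fails during $I_n$ for the auxiliary systems started empty at time $(n-1)T$. Suppose that $(z,n)$ is not wild. By Lemma \ref{l2}, these systems coincide with the stationary ones after time $(n-1)T+\tau/2$, and the last message of a fresh switch is at most $\tau/2$ old. So the block is atypical exactly when $F_{z,n}$ occurs. The events $F_{z,n}$ with $n$ of a given parity are independent. It remains to show that, for the stationary systems, (T1) and (T2) hold throughout a block with probability tending to 1.

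By monotonicity in $x$ and Lemma \ref{l1}, it suffices to check (T1) for finitely many $x$, with tolerance $\zeta/4$. Each fraction in question is an average of at least $N$ independent copies of a stationary process with values in $[0,1]$. The law of this process does not depend on $N$, and its mean satisfies the required inequality strictly. Almost surely it is constant near any fixed moment. So there is $\Delta>0$, independent of $N$, such that the means of its supremum and infimum over $[0,\Delta]$ also satisfy the inequality strictly. Hoeffding's inequality, applied on each of $\lceil T/\Delta\rceil$ intervals, bounds the probability of failure by $KTe^{-N/K}$, which tends to 0.

\smallskip
{\it Noisy blocks.} A server accepts short messages at rate at most $K/\delta$, and the length of a message is independent of its route. Hence $\exp(\vartheta M_i(t)-K\vartheta^2\delta t)$ is a supermartingale for $\vartheta=\pm N^{15}$. Choose a server and a sign of $\vartheta$ in each block of $\mathcal A$. Normalize the corresponding supermartingale to 1 at the beginning of the block. Stop it at the end of the block, or earlier if the increment of $M_i$ exceeds $\sigma/2$ in the chosen direction. These processes have no common jumps, so their product is a supermartingale. Since $\vartheta^2\delta T=1$ and $|\vartheta|\sigma=N^4$, summation over the choices gives the bound $(KNe^{K-N^4/2})^{|\mathcal A|}$.

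\smallskip
Now fix $N$ and vary the rates. The quantities $\E e^{\theta X_{z,n}/B}$ and $\Pr(F_{z,n})$ involve finitely many flows on a finite interval and are continuous in their rates. Within a block, $M_i$ differs from a martingale by at most $K\eta T$, which is less than $\sigma/2$ for small $\eta$. So all three estimates persist. \stopp

The next two lemmas are deterministic. The first turns bounds on the functions $r$ into bounds on the workloads.

\begin{lemma}\label{l4}
Let $(z,n)$, $n\geq1$, not be a fault, and let $J=[t-\tau,t]\subset I_{n-1}\cup I_n$. Consider a pool in a cell within distance 3 of $z$. In each item below, the assumption on its function $r$ is made throughout $J$, and the conclusion holds at time $t$.
\begin{enumerate}
\item[1)] Let the pool be of type $H$, and let $v$ be one of the six speeds. If $r\le1-v$, then $G(x)\le g_v(x)+\zeta$ for $x\geq\zeta$. If $r\geq1-v$, then $G(x)\geq g_v(x)-\zeta$ for $x\geq0$.
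\item[2)] Let $0\le x\le2$. If $r(x)\geq1+\zeta$, then all workloads of the pool are at least $x-\zeta$. If the pool is of type $D$ or $O$ and $r(x)\le1-\zeta$, then they are all at most $x+\zeta$.
\item[3)] Let the pool be of type $C$, let $0<x_*\le2$, and let $W$ stand for $Q$ or $R$. Suppose that $r\le1-v$ on $(x_*,\infty)$, where $v$ is nondecreasing with values in $(0,1]$. Suppose also that, for all $x>0$,
\[
\psi(x)=\int_{x_*}^{x_*+x}\frac{dy}{v(y)}
\]
is at most the service time in $W$ of a message of length $x$. Then every server $i$ of the pool satisfies $w_i(t)\le x_*+W(t)+\zeta$, where $W$ is the queue of its switch. If the switch is fresh and its last message was not sent to $i$, then $w_i(t)\le x_*+\zeta$.
\end{enumerate}
\end{lemma}

\proofr At time $t-\tau$ the workloads are at most $KB$, by Lemma \ref{l2}. The oscillation of each $M_i$ on $J$ is at most $4\sigma$.

Let $y\geq0$ be a Lipschitz function on a part of $J$ in which $i$ accepts no long messages. If $r(w_i)-1\le\dot y$ whenever $w_i>y$, then $(w_i-y)^+$ increases by at most $4\sigma$ on this part. To see this, apply \eqref{dyn} from the last moment at which $w_i\le y$, or from the beginning if there is no such moment. Similarly, if $r(w_i)-1\geq\dot y$ whenever $w_i<y$, then $(y-w_i)^+$ increases by at most $4\sigma$. A long flow brings at most $K\tau$ messages during $J$. So the errors of this kind add up to at most $K\tau\sigma<\zeta/2$.

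1) For each pair, run the two-server system with speed $v$ from the true workloads at time $t-\tau$. At this time and after every long message, match the servers of the two systems in increasing order of workload. Since $v$ is nondecreasing, the comparison above applies between messages. The largest excess of an ordered coordinate of one system over that of the other does not grow when the same length is added to both smaller coordinates. So the ordered true workloads are bounded from the required side by those of the comparison system, with an error less than $\zeta/2$. By Lemma \ref{l2}, applied to $Q_H$, the comparison system and $Y^v$ are empty at a common moment of $J$, and they coincide afterwards. Now use (T1) and the Lipschitz property of $g_v$.

2) For the lower bound let $y$ rise from 0 to $x$ at speed $\zeta$ and stay there. Long messages can only increase $w_i$. For the upper bound let $y$ fall from $KB$ to $x$ at speed $\zeta$ and stay there. Both motions take less time than $\tau$.

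3) Let $y$ start from $\max(w_i(t-\tau),x_*)$, decrease at speed $v(y)$ while $y>x_*$, and jump with the long messages accepted by $i$. Then $w_i\le y+\zeta$. The quantity $\psi(y-x_*)$ is at least $y-x_*$, and it decreases at unit speed while it is positive. Since $\psi$ is concave, a message of length $x$ increases it by at most $\psi(x)$. So it is dominated by the queue $W$ reset to a value $KB$. By Lemma \ref{l2} it is dominated by $W$ itself on $[t-\tau/2,t]$, which gives the first claim. The last message of a fresh switch arrives in this interval and finds $W=0$. If it is not sent to $i$, then $y(t)=x_*$. \stopp

We call a cell {\it positive} at time $t$ if $t<T$, or if $w_{i^+}(t-)<w_{i^-}(t-)$ for each of its switches $\{i^+,i^-\}$ with $R(t-)=0$. In both cases a message that arrives at time $t$ and finds its switch rested is sent to $C^+$. The following lemma is the main step of the proof.

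\begin{lemma}\label{l5}
Let $(z,n)$, $n\geq1$, not be a fault, and let $t\in I_n$. Call a cell steady if it is positive throughout $[t-T,t-\eps]$.
\begin{enumerate}
\item[1)] If at least two cells of $z+U$ are steady, then $z$ is positive at time $t$.
\item[2)] If $z$ is steady, then $w(t)\in\Gamma_z^+$.
\end{enumerate}
\end{lemma}

\proofr We derive a sequence of bounds, each valid on a final part of $[t-T,t]$. Every use of Lemma \ref{l4} shortens this part by $\tau$. The number of uses does not depend on $N$, and $T=N\tau$. So all the bounds hold on $[t-T/2,t]$.

\smallskip
{\it Step 1. Rough bounds.} By \eqref{rH}, $0\le r_H\le1-v_0$. Apply Lemma \ref{l4}, item 1, with the speeds $1$ and $v_0$. By Lemma \ref{l1}, every pool $H$ within distance 3 of $z$ satisfies
\begin{align*}
G_H(x)&=\alpha-hx+o(\eps^2)&&\mbox{for }\zeta\le x\le\ell(2),\\
G_H(x)&\le\alpha-c\min(x,1)&&\mbox{for }x\geq\ell(-0.5).
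\end{align*}
Until the end of Step 3, let $C$ and $D$ be pools of the same sign in one cell within distance 2 of $z$. From \eqref{rC} and \eqref{rD} we get, for $-0.5\le a\le2$,
\begin{align}
r_C(x)&\le1-c\eps\min(x,1)&&\mbox{for }x\geq\ell(-0.5),\label{C1}\\
r_D(x)&\le1+\alpha\big[G_C(x)-a\eps^2+o(\eps^2)\big]&&\mbox{for }x\geq\ell(a),\label{D1}\\
r_D(\ell(a))&\geq1+\alpha\big[\kappa G_C(\ell(2))-a\eps^2-o(\eps^2)\big].\label{D2}
\end{align}
If $v(x)=c\eps\min(x,1)$ and $x_*\geq\eps^6$, then
\begin{equation}\label{psi}
\psi(x)\le\frac{x+6\ln(1/\eps)}{c\eps}\le\eps^{-3/2}(1+x).
\end{equation}
So Lemma \ref{l4}, item 3, applies with $x_*=\ell(-0.5)$ and $W=R$. Together with (T2) it gives $G_C(1)\le3\sqrt\eps$. Since $G_H(1)\le\alpha-c$, we have $r_D(1)\le1-\zeta$. Hence all workloads in $D$ are at most 2.

\smallskip
{\it Step 2. Upper bounds in $D$.} Suppose that all workloads in $D$ are at most $d$, where $\ell(0)\le d\le2$. Then $r_C(x)\le2\eps$ for $x>d$. By \eqref{C1}, we may take in Lemma \ref{l4}, item 3,
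\[
x_*=d-2\eps^4,\qquad v=c\eps^3\mbox{ on }(x_*,d],\qquad v=1-2\eps\mbox{ on }(d,\infty).
\]
Here $\psi(x)\le2\eps/c+x/(1-2\eps)\le x+\sqrt\eps(1+x)$, so $W=Q$ is allowed. A server of $C$ whose switch is not active is therefore below $d-\eps^4$. By (T2),
\begin{equation}\label{GC}
G_C(d-\eps^4)\le1.01\eps^2 .
\end{equation}
If $d\geq\ell(1.1)$, then \eqref{D1} with $a=1.05$ gives $r_D(d-\eps^4)\le1-\zeta$. By Lemma \ref{l4}, item 2, the bound $d$ can be replaced by $d-\eps^4/2$. After at most $4\eps^{-4}$ repetitions, the workloads in $D$ are at most $\ell(1.1)$. Then \eqref{GC} gives $G_C(\ell(2))\le1.01\eps^2$.

Now let the cell be steady. The last message of every fresh switch arrived during $[t-T,t-\eps]$ and found the switch rested, so it was sent to $C^+$. Fresh switches are active. By the last claim of Lemma \ref{l4}, the constant $1.01$ in \eqref{GC} can be replaced by $1.01-0.99=0.02$ for the pool $C^-$. The repetitions can then be continued, using $a=0.05$ in \eqref{D1}, until the workloads in $D^-$ are at most $\ell(0.1)$. We also obtain
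\begin{equation}\label{GCm}
G_{C^-}(\ell(2))\le0.02\eps^2 .
\end{equation}

{\it Step 3. Lower bounds in $D$.} By \eqref{D2}, $r_D(\ell(-0.05))\geq1+\zeta$ in every cell. In a steady cell, the server of $C^+$ in a fresh switch has workload greater than $\eps>\ell(2)$. So $G_{C^+}(\ell(2))\geq0.99\eps^2$, and $r_{D^+}(\ell(0.95))\geq1+\zeta$. We apply Lemma \ref{l4}, item 2, and combine the result with Step 2. All workloads of a pool $D$ lie in $[\ell(a'),\ell(a'')]$, where
\[
\begin{array}{l|rr}
&a'&a''\\ \hline
D^\pm\mbox{ in any cell}&-0.1&1.1\\
D^+\mbox{ in a steady cell}&0.9&1.1\\
D^-\mbox{ in a steady cell}&-0.1&0.1
\end{array}
\]

{\it Step 4. Precise bounds in $H$.} Let $y\in z+U$, and let $a',a''$ be the numbers of $D_y^s$. All pools $C$ joined to $H_y^s$ satisfy $G_C(\ell(2))\le2\eps^2$. So \eqref{rH} gives $1-v'_{a'}\le r_H\le1-v''_{a''}$. By Lemma \ref{l4}, item 1, Lemma \ref{l1} and \eqref{g0},
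\begin{align*}
G_{H_y^s}(3\eps^6)&\geq\alpha+\eps^5(1+a'-o(1)),\\
G_{H_y^s}(x)&\le\alpha+\eps^5(1+a''+o(1))-c\min(x,1)\qquad\mbox{for }x\geq\zeta .
\end{align*}

{\it Step 5. The majority.} Suppose that two cells of $z+U$ are steady. The mean of $a'$ over the three pools $D^+_y$ is at least $17/30=\frac12+\frac1{15}$. The mean of $a''$ over the three pools $D^-_y$ is at most $13/30=\frac12-\frac1{15}$. Also $G_{D_z^-}(3\eps^6)=1$. Since $\kappa+\alpha\eps=1-\frac32\eps^6$, formula \eqref{rC} gives
\begin{align*}
r_{C_z^-}(3\eps^6)&\geq1+\eps^6\big(\tfrac1{15}-o(1)\big)\geq1+\zeta,\\
r_{C_z^+}(x)&\le1-c\eps\min(x,1)\qquad\mbox{for }x\geq\eps^6 .
\end{align*}
By Lemma \ref{l4}, items 2 and 3, and \eqref{psi}, every switch of cell $z$ satisfies
\[
w_{i^-}\geq3\eps^6-\zeta,\qquad w_{i^+}\le\eps^6+R+\zeta
\]
on $[t-T/2,t]$. Taking left limits at $t$ proves 1).

If $z$ is steady, the heavy switches give $G_{C_z^+}(1/2)\geq\eps^2/3$. By \eqref{rO} and \eqref{GCm}, $r_{O_z^+}(1/2)\geq4/3$ and $r_{O_z^-}(\ell(2))\le0.08$. Lemma \ref{l4}, item 2, gives $w_{o_z^+}\geq1/2-\zeta$ and $w_{o_z^-}\le\ell(2)+\zeta<\gamma$. This proves 2). \stopp

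A block $(z,n)$ is {\it wrong} if $z$ is not positive at some moment of $I_n$. There are no wrong blocks with $n=0$. We regard blocks as points of $\mathbb Z^3$, adjacent when their distance in the maximum norm is 1. A configuration on a torus is lifted periodically to $\mathbb Z^3$.

The next lemma is a version of Toom's lemma. The three linear forms and the moving poles are taken from \cite{T,BS,G}. We give the proof because our cells have no common clock.

\begin{lemma}\label{l6}
Every wrong block $(z,n)$ belongs to a finite connected set $\Pi\subset\mathbb Z^2\times\{1,\dots,n\}$ that contains at least $|\Pi|/13$ faults.
\end{lemma}

\proofr Consider the sets and the linear forms
\[
\begin{array}{ll}
\mathcal E_1=\{(0,0,-1),(1,0,0),(1,0,-1)\},&L_1=z_1-4z_2-n,\\
\mathcal E_2=\{(0,0,-1),(0,1,0),(0,1,-1)\},&L_2=z_2-4z_1-n,\\
\mathcal E_3=\{(1,0,0),(1,0,-1),(0,1,0),(0,1,-1)\},&L_3=3z_1+3z_2+2n .
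\end{array}
\]
We have $L_1+L_2+L_3=0$. Also $L_j\geq1$ on $\mathcal E_j$, and $L_j\geq-4$ on all three sets.

For a wrong block $b=(z,n)$, let $t(b)$ be the infimum of the moments of $I_n$ at which $z$ is not positive. Suppose that $b$ is not a fault, and take such a moment $t<t(b)+\eps/2$. By Lemma \ref{l5}, of any two cells of $z+U$, one is not positive at some moment of $[t-T,t-\eps]$. If this cell is $z$, that moment lies in $I_{n-1}$. Hence, for each $j$, there is a wrong block $e_j(b)\in b+\mathcal E_j$ with $t(e_j(b))<t(b)-\eps/2$. Draw arrows from $b$ to the blocks $e_j(b)$. Draw no arrows from faults.

Call a finite set of wrong blocks a {\it cluster} if no arrow leaves it and it is connected by arrows, regardless of their direction. We prove the following claim by induction on the size of a cluster. For any points $q_1,q_2,q_3$ of the cluster, called poles, there is a connected subset $\Pi$ of the cluster that contains the poles and satisfies
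\begin{equation}\label{toom}
|\Pi|+\sum_jL_j(q_j)\le13m-12,
\end{equation}
where $m$ is the number of faults in $\Pi$.

A cluster with one point is a fault, and \eqref{toom} holds. In a larger cluster take $b$ with the largest $t(b)$. No arrow of the cluster enters $b$, so $b$ is not a fault. Removing $b$ leaves one or more clusters, each of which contains the end of an arrow from $b$. Put $q_j'=e_j(b)$ if $q_j=b$, and $q_j'=q_j$ otherwise.

Let $\mathcal K_1,\dots,\mathcal K_l$ be those of the remaining clusters that contain some $q_j'$. In each $\mathcal K_i$ choose the end $b_i$ of an arrow from $b$. As the $j$th pole $q_{ij}$ of $\mathcal K_i$, take $q_j'$ if $q_j'\in\mathcal K_i$, and $b_i$ otherwise. Since $L_j(b_i)\geq L_j(b)-4$ and $\sum_jL_j(b)=0$,
\[
\sum_{i,j}L_j(q_{ij})\geq\sum_jL_j(q_j')-12(l-1).
\]
Let $\Pi$ be the union of the sets $\Pi_i$ given by the induction hypothesis, together with $b$ if $b$ is a pole. This set is connected: if $l>1$, each $\Pi_i$ contains $b_i$, and the block $b$ and the ends of its arrows are pairwise adjacent. If $b$ is a pole, then $\sum_jL_j(q_j')\geq\sum_jL_j(q_j)+1$. Therefore
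\[
|\Pi|+\sum_jL_j(q_j)\le\sum_i(13m_i-12)+12(l-1)=13m-12 ,
\]
where $m_i$ is the number of faults in $\Pi_i$. This proves the claim.

The blocks that can be reached by arrows from the given one form a cluster. This set is finite because each arrow decreases $t(\cdot)$ by at least $\eps/2$. Apply the claim with all three poles at the given block. \stopp

\noindent{\bf Proof of Theorem \ref{t2}.} Let $|\lambda-1|<\eta$, with $\eta$ from Lemma \ref{l3}. At most $26^{2l}$ connected sets of size $l$ contain a given point. By Lemmas \ref{l3} and \ref{l6}, a block of the infinite network is wrong with probability at most
\begin{equation}\label{peierls}
\sum_{l\geq1}26^{2l}\,2^l\,p^{\,l/13}.
\end{equation}
On the torus the same sum accounts for the sets with $|\Pi|\le k$, since these project injectively.

If $|\Pi|>k$, take a walk with fewer than $2|\Pi|$ points that stays in $\Pi$ and visits all of it. Cut it into at most $3|\Pi|/k$ pieces of at most $k$ points each. One piece contains at least $k/39$ distinct faults, and it projects injectively. There are at most $nk^227^k$ projected walks of this kind. So on the torus we add to \eqref{peierls} the term
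\[
nk^2\,54^k\,p^{\,k/39}.
\]
For $n\le e^k$ both expressions tend to zero with $p$, uniformly in $k$. Choose $p\le\gamma/3$ so that their sum is at most $\gamma/3$. Then choose $N$ and $\eta$, and put $\lambda_1=1-\eta$, $\lambda_2=1+\eta$.

Let $t\in I_n$, $n\geq1$. If $(z,n)$ is not a fault and neither $(z,n-1)$ nor $(z,n)$ is wrong, then $w(t)\in\Gamma_z^+$ by Lemma \ref{l5}. Hence
\begin{equation}\label{mem}
\Pr(w(t)\in\Gamma_z^+)\geq1-\gamma
\end{equation}
for $T\le t\le T+e^k$ on the torus, and for all $t\geq T$ on $\mathbb Z^2$. The field is absent after time $T$, so the law of $w(T)$ is the required initial distribution. \stopp

\noindent{\bf Proof of Theorem \ref{t1}.} By \eqref{cap}, $\lambda_2<\gamma\widehat\lambda$. Let $\lambda_1<\lambda<\lambda_2$. By Lemmas \ref{l2} and \ref{l3}, the workloads $w_i(t)$ have an exponential moment that is bounded uniformly in $i$ and $t$. So the time averages
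\[
\mu_L=\frac1L\int_T^{T+L}{\rm Law}(w(t))\,dt
\]
have a weak limit point $\mu^+$ as $L\to\infty$. It is shift invariant and has the same moment bound. The routing rule is discontinuous, so the stationarity of $\mu^+$ needs an argument.

Fix a finite set $V$ of servers and $\beta>0$. We claim that there are $u$ and $m$ such that, for every $t\geq u$, the following event has probability at least $1-\beta$: each server of $V$ is empty at some moment of $[t-u,t]$, and the flows of these servers bring at most $m$ messages in this interval. Indeed, cut the interval into parts of length $x+1$. For large $x$, tightness and Markov's inequality show that, with probability close to 1, at least half of the parts begin with $w_i\le x$. In each such part, with conditional probability bounded away from zero, the flows of $i$ bring nothing and $i$ becomes empty. Taking the number of parts large, and then $m$ large, proves the claim.

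On this event every positive $w_i(t)$, $i\in V$, equals $t_i-t+\Sigma_i$. Here the $t_i$ are the arrival times of distinct messages, and $\Sigma_i$ is a sum of lengths of some of the messages. Given the number of messages and their lengths, the arrival times are independent and uniform. Summing over the finitely many choices of messages, we see that the law of $(w_i(t))_{i\in V}$ is the sum of two measures. One has mass at most $\beta$. The other has a density, bounded uniformly in $t$, with respect to the product over $V$ of Lebesgue measure plus a unit atom at 0.

This decomposition passes to time averages and to their weak limits. Approximating measurable functions by continuous ones, we get $\mu_L(F)\to\mu^+(F)$ along the chosen subsequence, for every bounded measurable $F$ of finitely many coordinates. Let $P_u$ be the transition semigroup. The function $P_uF$ is a uniform limit of functions of finitely many coordinates, because the chains of messages that reach a given server in time $u$ are finite and do not depend on the initial state. Since $|\mu_L(P_uF)-\mu_L(F)|\le2u\sup|F|/L$, the measure $\mu^+$ is stationary. By \eqref{mem}, $\mu^+(\Gamma_z^+)\geq1-\gamma$. Taking for $\mu^-$ its image under the flip, we obtain 2) and 3).

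To prove 1), fix $\theta>0$ with $\varphi(\theta)<\infty$. Let $\Lambda$ be the largest total rate of the flows of a server. Choose $\lambda_0<\lambda_1$ so that $2\Lambda\varphi(\theta)<\theta$ for $\lambda<\lambda_0$. Each workload is dominated by an $M/G/1$ queue with rate $\Lambda$ and lengths $\xi$. So a stationary distribution exists by the argument above, and under any stationary distribution $\E e^{\theta w_i}$ is bounded uniformly in $i$.

Run two stationary versions $w$ and $w'$ with the same flows and the same coins, and put
\[
\Phi_i=\II(w_i\neq w_i')\,e^{\theta\max(w_i,w_i')}.
\]
Between arrivals, $e^{\theta t}\Phi_i$ does not increase. After the arrival of a message of length $x$ in a flow shared by $i$ and $j$, the new value of $\Phi_i$ is at most $e^{\theta x}(\Phi_i+\Phi_j)$. Indeed, if $w_i=w_i'$ and the message is routed differently in the two versions, then $w_j\neq w_j'$ and $w_i\le\max(w_j,w_j')$. Gronwall's inequality gives
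\[
\sup_i\E\Phi_i(t)\le e^{-(\theta-2\Lambda\varphi(\theta))t}\sup_i\E\Phi_i(0)\to0 .
\]
Hence the two stationary distributions coincide. \stopp

\section{Further properties of the two regimes. Examples}

In \cite{PV}, a rare overload of one flow indicates an overload of all the others. In our network a similar relation holds at any distance for events of probability close to $1/2$.

\begin{utv}
Let $\lambda_1<\lambda<\lambda_2$ and $\mu=(\mu^++\mu^-)/2$. For all cells $y$ and $z$,
\[
\mu\big(w_{o_y^+}>\tfrac13\big)\le\frac{1+\gamma}2,\qquad
\mu\big(w_{o_y^+}>\tfrac13\ \big|\ w_{o_z^+}>\tfrac13\big)\geq1-3\gamma .
\]
\end{utv}

\proofr Each of the two events has $\mu^-$-probability at most $\gamma$. Their intersection has $\mu^+$-probability at least $1-2\gamma$. Finally, $(1-2\gamma)/(1+\gamma)\geq1-3\gamma$. \stopp

In the Ising model an arbitrarily small constant external field destroys the coexistence of phases. Here, as in Toom's automaton, coexistence survives small asymmetric perturbations.

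\begin{utv}
In the network of Theorem \ref{t1}, give each flow its own rate $\lambda_f\nu_f$ with $\lambda_1<\lambda_f<\lambda_2$. Then there are stationary distributions $\mu^+$ and $\mu^-$ with $\mu^\pm(\Gamma_z^\pm)\geq1-\gamma$ for all $z$.
\end{utv}

\proofr Lemma \ref{l3} covers such rates. Apart from the shift invariance of $\mu^+$, its construction uses no symmetry of the rates. To obtain $\mu^-$, apply the same construction to the flipped rates and flip back. \stopp

The distribution of $\xi$ affects the construction only through the choice of $\eps$ and $N$. The rates $\nu_f$ are rational, so every flow can also be split into parallel flows of one common rate.

\medskip
{\bf 1. Exponential lengths.} All lengths are exponential, with mean $1$ or $\delta$. The system $Y^1$ is an $M/M/2$ queue, and $h=\alpha(1-\alpha)(1+2\alpha)/(1+\alpha)$. Thus the phase transition occurs with Poisson input and exponential service in every flow.

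\medskip
{\bf 2. Constant lengths.} For $\xi=1$ the network carries messages of just two lengths, $1$ and $\delta$. Its only randomness lies in the arrival times and in the resolution of ties.

\medskip
Our proof uses both the two scales of length and the two dimensions of the lattice. We do not know whether several stationary distributions can occur in a periodic network whose flows all have the same length distribution, or in a periodic network on the line. The behavior of the present network for $\lambda\geq\lambda_0$ outside $(\lambda_1,\lambda_2)$ is also left open.

\end{document}
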